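\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{An Elementary Construction of Optimal Procurement Policies\\
under L\'evy Prices and Convex Holding Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We revisit the inventory model of Chiarolla, Ferrari, and Stabile, in which a
firm buys a deteriorating commodity at an exponential L\'evy price, pays convex
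holding costs, and faces an independent demand at an independent exponential
time. Under their two conditions on the discount rate we give a short,
self-contained proof of their main result: an optimal policy exists, it is
unique if the holding cost is strictly convex, it is generated by a
\textsl{base inventory} process, and optimality is equivalent to stochastic
first order conditions. The return from buying one marginal unit is a signed
measure evaluated on a lattice of sets, so a best purchase time is found by the
argument which proves the Hahn decomposition. No compactness theorem, Snell
envelope theory or stochastic representation theorem is used. The proof also
shows that the base inventory is bounded, which removes an admissibility
hypothesis from the original statement. Without deterioration we compute the
base inventory for every demand law and holding cost allowed by the model.

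\smallskip
\noindent\textbf{MSC2020 subject classification}: 93E20, 60G40, 60G51, 90B05.

\section{Introduction}

This paper concerns the procurement of a commodity on a spot market when both
prices and demand are uncertain. Chiarolla, Ferrari, and Stabile (2015),
henceforth CFS, formulate it as a monotone follower problem, and their solution
has three parts. Their Theorem 4.1 gives an optimal policy, by a change of
measure and a Koml\'os theorem for optional random measures. Their Theorem 5.1
characterizes optimality by first order conditions. Their Theorem 5.4 shows that
it is optimal to keep the stock just above a \textsl{base inventory} process,
provided that this policy is admissible. The last two parts are obtained from
Propositions 3.2 and 3.3 of Steg (2012); see also Riedel and Su (2011).

Two other routes to results of this kind are known. One starts from the
representation theorem of Bank and El Karoui (2004), whose proof rests on a
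family of Snell envelopes. The other, which is the most direct one known to us
and the closest to ours, solves one stopping problem for each marginal unit and
assembles the solutions into a control (El Karoui \& Karatzas, 1991;
Baldursson \& Karatzas, 1997; see also Guo \& Tomecek, 2008, and Sexton, 2014).
It relies on the general theory of optimal stopping in continuous time for a
regular value process and for the optimality of its first contact time with the
reward. Pennanen and Perkki\"o (2018) obtain optimal stopping times without
Snell envelopes, by means of the Banach--Alaoglu and Krein--Milman theorems.

We keep the decomposition into marginal units, but we need no theorem on optimal
stopping. Once the price is absorbed in the running return, the return $m(\tau)$
from buying a given unit at time $\tau$ satisfies
\[
m(\sigma\vee\tau)+m(\sigma\wedge\tau)=m(\sigma)+m(\tau).
\]
Hence the upper limit of any maximizing sequence with summable errors is a
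maximizer. This is a familiar way to prove the Hahn decomposition (cf.\ Doss,
1980), and Johansen (1967) and Brunk and Johansen (1970) use Hahn decompositions
on $\sigma$-lattices to construct generalized Radon--Nikodym derivatives. We
apply the idea to the lattice of stopping times. The value process is then
defined as a plain infimum of countably many right-continuous processes, and its
path regularity is never needed. Two short lemmas thus give existence and the
base inventory policy at the same time. The first order conditions are not used
in this construction; we prove them separately by the usual perturbation
argument (cf.\ Bank \& Riedel, 2001; Steg, 2012). Beyond basic measure theory,
these proofs use only the strong Markov property of the price, right-continuous
versions of martingales, and optional sampling.

We work under the assumptions of CFS and prove all three parts. The admissibility
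which they assume in the third part turns out to be automatic. In the formula
for the base inventory we correct one exponent; this matters only when the
commodity deteriorates, and Remark \ref{misprint} shows that the correction is
necessary.

Section \ref{formulation} recalls the model and Section \ref{equivalent} splits
it into stopping problems. The optimal policy is constructed in Section
\ref{existence} and the first order conditions are proved in Section
\ref{characterization}. Section \ref{explicit}, which is not needed for the main
result, treats explicitly the case of no deterioration.

\section{Problem Formulation}\label{formulation}

On a complete probability space $(\Omega,\mathcal G,\mathbb P)$ let $X$ be a
L\'evy process with finite Laplace exponent $\pi$, and let the spot price be
\[
P_t=e^{\delta t-\zeta X_t-\pi(-\zeta)t},\qquad \delta,\zeta\in\mathbb R,
\]
so that $\E[P_t]=e^{\delta t}$. Let $\{\F_t\}$ be the usual augmentation of the
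filtration generated by $P$, and $\T$ the set of its stopping times with values
in $[0,\infty]$. The demand $D>0$ has finite mean and an absolutely continuous
distribution function $F_D$. It arrives at an exponential time $\Theta$ of rate
$\lambda>0$, and $D,\Theta,P$ are independent. Given a discount rate $r>0$ and a
deterioration rate $\varepsilon\ge0$, set
\[
\beta:=r+\lambda+\varepsilon,\qquad \rho:=\beta-\delta,\qquad
k_t:=e^{-\beta t}P_t,\qquad k_\infty:=0 .
\]
The set $\mathcal S$ of admissible policies consists of the nondecreasing,
left-continuous, adapted processes $\nu$ with $\nu_0=0$ and
$\E[\int_0^\infty k_t\nu_t\,dt]<\infty$. The firm buys the amount
$e^{-\varepsilon t}d\nu_t$ at time $t$, so that its inventory, started from
$y\ge0$, is $Y_t=e^{-\varepsilon t}(y+\nu_t)$. Until $\Theta$ it pays for its
purchases and incurs holding costs at rate $c(Y_t)$. At $\Theta$ it receives
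\[
P_\Theta\big(\alpha\,(Y_\Theta\wedge D)-\alpha_p(D-Y_\Theta)^+
+\alpha_s(Y_\Theta-D)^+\big),
\qquad \alpha\ge1,\quad \alpha_p\ge0,\quad 0<\alpha_s\le1 .
\]
The following hypotheses, all made by CFS, are in force throughout.

\begin{assumption}\label{ass}
The function $c:\mathbb R_+\to\mathbb R_+$ is convex, strictly increasing and
continuously differentiable, with $c(0)=0$. Moreover $r+\lambda>\delta$ and
$\rho>\lambda\alpha_s$.
\end{assumption}

After integrating out $\Theta$ and $D$, the expected discounted return equals,
up to the additive constant $-\lambda\alpha_s\E[D]/(r+\lambda-\delta)$,
\begin{equation}\label{J}
\J(y,\nu):=\E\bigg[\int_0^\infty\Gamma(t,y+\nu_t)\,dt
-\int_{[0,\infty)}k_t\,d\nu_t\bigg],
\end{equation}
where
\begin{align*}
\Gamma(t,z)&:=e^{-(r+\lambda)t}
\big[\lambda P_tH(e^{-\varepsilon t}z)-c(e^{-\varepsilon t}z)\big],\\
H(x)&:=\alpha_sx+\alpha\E[D]-(\alpha+\alpha_p-\alpha_s)\E[(D-x)^+].
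\end{align*}
Note that $\J(y,0)$ is finite. A policy is \emph{optimal} if it maximizes
$\J(y,\cdot)$ over $\mathcal S$. Our $\nu$ and $\J$ are the $\overline\nu$ and
$\hat{\J}$ of CFS. As they do, we write $\Gamma_y$ for the derivative of $\Gamma$
in its second argument. We set $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

\section{An Equivalent Family of Stopping Problems}\label{equivalent}

Since $\E[k_t]=e^{-\rho t}$, the strong Markov property of $\ln P$ gives
\begin{equation}\label{potential}
k_\tau=\E\bigg[\int_\tau^\infty\rho k_t\,dt\,\Big|\,\F_\tau\bigg],
\qquad\tau\in\T .
\end{equation}
Paying the price is therefore equivalent to paying a perpetual rent $\rho k_t$.
The marginal return net of this rent is
\[
g(t,z):=\Gamma_y(t,z)-\rho k_t
=k_t\,h(e^{-\varepsilon t}z)-e^{-\beta t}c'(e^{-\varepsilon t}z),
\]
where
\[
h(x):=\lambda(\alpha+\alpha_p-\alpha_s)(1-F_D(x))-(\rho-\lambda\alpha_s).
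\]
The function $h$ is bounded, continuous and nonincreasing, with a negative limit
at infinity. Put $C:=\sup|h|$ and fix $K>0$ with $h(K)<0$. Then $g(t,\cdot)$ is
continuous and nonincreasing, $g(t,z)\le Ck_t$, and, for every $M>0$,
\begin{align}
g(t,z)&<0 &&\text{if } z\ge Ke^{\varepsilon t},\label{negative}\\
|g(t,z)|&\le Ck_t+c'(M)e^{-\beta t}
&&\text{if } 0\le z\le Me^{\varepsilon t}.\label{dominated}
\end{align}
As $r+\lambda>\delta$, the bound in \eqref{dominated} is
$\mathbb P\otimes dt$-integrable, even after multiplication by
$e^{\varepsilon t}$. The expected return from buying the unit of level $z\ge0$
at time $\tau\in\T$ is
\[
m_z(\tau):=\E\bigg[\int_\tau^\infty g(t,z)\,dt\bigg].
\]
It is bounded in $\tau$, and dominated convergence shows that
\begin{equation}\label{continuity}
z_n\to z\ \text{ and }\ \tau_n\to\tau\ \text{a.s.}
\quad\Longrightarrow\quad m_{z_n}(\tau_n)\to m_z(\tau).
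\end{equation}

A policy $\nu\in\mathcal S$ buys the unit of level $z\ge y$ at time
$T_z=T_z(\nu):=\inf\{t\ge0:y+\nu_t>z\}$. By left-continuity,
\begin{equation}\label{inverse}
\{T_z<t\}=\{y+\nu_t>z\}.
\end{equation}
Hence $T_z$ is a stopping time, jointly measurable in $(z,\omega)$, and the
measure $d\nu$ on $[0,\infty)$ is the image of Lebesgue measure under
$z\mapsto T_z$.

\begin{lemma}\label{layers}
Let $y\ge0$ and $\nu\in\mathcal S$. The following identities hold in
$[-\infty,\infty)$.
\begin{description}
\item[(i)] Let $\phi$ and $f$ be measurable processes, with $\phi$ bounded above
by a constant multiple of $k$, $f_\infty=0$, and
$f_\tau=\E[\int_\tau^\infty\phi_t\,dt\,|\,\F_\tau]$ for all $\tau\in\T$. Then
\[
\E\bigg[\int_{[0,\infty)}f_t\,d\nu_t\bigg]=\int_y^\infty\E[f_{T_z}]\,dz
=\E\bigg[\int_0^\infty\phi_t\nu_t\,dt\bigg].
\]
\item[(ii)] One has
\begin{equation}\label{layer}
\J(y,\nu)-\J(y,0)=\E\bigg[\int_0^\infty\!\!\int_y^{y+\nu_t}g(t,z)\,dz\,dt\bigg]
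=\int_y^\infty m_z(T_z)\,dz .
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
We have $\int f_t\,d\nu_t=\int_y^\infty f_{T_z}dz$, so (i) follows from
\eqref{inverse} and Fubini's theorem. The latter applies because the integrals
of the positive parts are bounded by a multiple of
$\int_y^\infty\E[\int_{T_z}^\infty k_t\,dt]\,dz
=\E[\int_0^\infty k_t\nu_t\,dt]<\infty$. By \eqref{potential} we may take $f=k$
and $\phi=\rho k$, which gives the first equality in \eqref{layer}. The second is
again \eqref{inverse} and Fubini's theorem.
\end{proof}

Thus a policy is optimal as soon as $T_z$ maximizes $m_z$ for every $z>y$.

\section{Existence of an Optimal Base Inventory Policy}\label{existence}

\begin{lemma}\label{hahn}
For every $z\ge0$, the function $m_z$ has a maximizer $\theta_z\in\T$.
\end{lemma}

\begin{proof}
Let $d:=\sup_\T m_z-m_z\ge0$. For each $\omega$ the pair
$(\sigma\vee\tau,\sigma\wedge\tau)$ is a permutation of $(\sigma,\tau)$, so
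\[
d(\sigma\vee\tau)\le d(\sigma\vee\tau)+d(\sigma\wedge\tau)=d(\sigma)+d(\tau).
\]
Choose $\sigma_n\in\T$ with $d(\sigma_n)\le2^{-n}$. Then
$d(\sigma_j\vee\dots\vee\sigma_n)\le2^{1-j}$. Letting $n\to\infty$ and then
$j\to\infty$, we get $d(\limsup_n\sigma_n)=0$ from \eqref{continuity}.
\end{proof}

Next we express a maximizer as the first zero of a value process. From now on
$q$ denotes a positive rational number. Up to null sets $\F_\infty$ is countably
generated, so the subset $\{e^{-\tau}:\tau\in\T\}$ of $L^1(\F_\infty)$ is
separable. Hence there is a countable set $\T_0\subset\T$ such that every
stopping time is the a.s.\ limit of a sequence in $\T_0$. We include in $\T_0$
the time $0$ and all the $\theta_q$. For $\sigma\in\T_0$ and $t\in[0,\infty]$ put
\[
N^{q,\sigma}_t:=\E\bigg[\int_0^\sigma g(s,q)\,ds\,\Big|\,\F_t\bigg]
-\int_0^{t\wedge\sigma}g(s,q)\,ds,
\qquad U^q_t:=\inf_{\sigma\in\T_0}N^{q,\sigma}_t,
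\]
using right-continuous versions of the martingales. Optional sampling gives
\begin{equation}\label{N}
N^{q,\sigma}_\tau
=\E\bigg[\int_\tau^{\sigma\vee\tau}g(s,q)\,ds\,\Big|\,\F_\tau\bigg],
\qquad\tau\in\T .
\end{equation}
The process $U^q$ is optional, and $U^q\le N^{q,0}=0$. By \eqref{N} and
right-continuity, outside one null set every $N^{q,\sigma}_t$, and hence
$U^q_t$, is nonincreasing in $q$ for all $t$. Moreover, for each $t\ge0$,
\begin{equation}\label{U}
U^q_t=\essinf_{\tau\ge t}\E\bigg[\int_t^\tau g(s,q)\,ds\,\Big|\,\F_t\bigg]
\quad\text{a.s.}
\end{equation}
Indeed, each $N^{q,\sigma}_t$ is one of the conditional expectations on the
right, and each of these is an $L^1$-limit of variables $N^{q,\sigma_n}_t$, by
\eqref{dominated} and the choice of $\T_0$.

\begin{lemma}\label{firstzero}
The time $\tau_q:=\inf\{t\ge0:U^q_t=0\}$ is a stopping time and maximizes $m_q$.
\end{lemma}

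\begin{proof}
Let $N:=N^{q,\theta_q}$. The stopping times $\eta_n:=\inf\{t\ge0:N_t>-1/n\}$
increase to a stopping time $\eta$.\footnote{Approximating from below by nearly
optimal times is a standard device in optimal stopping; see, e.g., Kobylanski
and Quenez (2012). Here it is applied to $N$ and not to a value process.}
Since $N_{\theta_q}=0$ we have $\eta_n\le\theta_q$, so \eqref{N} and
right-continuity give
\[
m_q(\eta_n)-m_q(\theta_q)=\E[N_{\eta_n}]\ge-1/n .
\]
By \eqref{continuity}, $\eta$ maximizes $m_q$. We show that $\tau_q=\eta$ a.s.

If $t<\eta$, then $t<\eta_n$ for some $n$, and $U^q_t\le N_t\le-1/n<0$. On the
other hand, let $\sigma\in\T_0$. Replacing $\eta$ by $\sigma\vee\eta$ on the event
$\{N^{q,\sigma}_\eta<0\}\in\F_\eta$ increases $m_q$ by
$\E[(N^{q,\sigma}_\eta)^-]$, which must therefore vanish. Hence $U^q_\eta=0$ a.s.
\end{proof}

We can now prove Theorems 4.1 and 5.4 of CFS together.

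\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. There is an optional process $\ell^*$ with values
in $[0,K]$ such that, for each $t\ge0$, almost surely,
\begin{equation}\label{base}
\ell^*_t=\sup\bigg\{x\ge0:\ \essinf_{\tau\ge t}
\E\Big[\int_t^\tau\Gamma_y(s,xe^{\varepsilon t})\,ds+k_\tau\,\Big|\,\F_t\Big]
=k_t\bigg\},
\end{equation}
and such that, for every $y\ge0$, the policy
\begin{equation}\label{policy}
\nu^*_t:=\sup_{0\le u<t}\big(e^{\varepsilon u}\ell^*_u-y\big)\vee0
\end{equation}
is admissible and optimal. If $c$ is strictly convex, then $\nu^*$ is the only
optimal policy, up to indistinguishability.
\end{theorem}

For each $x$ the event in \eqref{base} is defined up to a null set, so the
supremum is an essential one. By \eqref{potential} this event is
\begin{equation}\label{event}
\bigg\{\essinf_{\tau\ge t}
\E\Big[\int_t^\tau g(s,xe^{\varepsilon t})\,ds\,\Big|\,\F_t\Big]=0\bigg\}.
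\end{equation}
It decreases a.s.\ with $x$, so one may equivalently let $x$ run over any
countable dense subset of $\mathbb R_+$.

\begin{proof}
Define
\[
L_t:=\sup\{q:U^q_t=0\},\qquad \ell^*_t:=e^{-\varepsilon t}L_t .
\]
These processes are optional, and \eqref{base} follows from \eqref{U} and
\eqref{event} with $x=qe^{-\varepsilon t}$.

Let $t_q:=\inf\{t\ge0:Ke^{\varepsilon t}\ge q\}$. By \eqref{negative},
$g(t,q)<0$ for $t<t_q$, so $m_q(\tau_q\vee t_q)\le m_q(\tau_q)$ forces
$\tau_q\ge t_q$ a.s. Thus $U^q_t=0$ implies $q\le Ke^{\varepsilon t}$, and
$\ell^*\le K$. (On the exceptional null set we put $\ell^*=0$.)

The process $\nu^*$ is nondecreasing and left-continuous, with $\nu^*_0=0$ and
$\nu^*_t\le Ke^{\varepsilon t}$. For $z\ge y$,
\[
\{y+\nu^*_t>z\}=\{L_u>z\text{ for some }u<t\}=\bigcup_{q>z}\{\tau_q<t\}.
\]
So $\nu^*$ is adapted, and it is admissible because $r+\lambda>\delta$. As
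$\tau_q$ is nondecreasing in $q$, the same identity gives
$T_z(\nu^*)=\lim_{q\downarrow z}\tau_q$. By Lemma \ref{firstzero} and
\eqref{continuity}, for every $\tau\in\T$,
\[
m_z(T_z(\nu^*))=\lim_{q\downarrow z}m_q(\tau_q)
\ge\lim_{q\downarrow z}m_q(\tau)=m_z(\tau).
\]
Hence $\nu^*$ is optimal by \eqref{layer}.

If $c$ is strictly convex, the inner integral in \eqref{layer} is strictly
concave in $\nu_t$. The optimal value is finite, so two optimal policies agree
$\mathbb P\otimes dt$-a.e., for otherwise their average would be strictly better.
Being left-continuous, they are indistinguishable.
\end{proof}

\begin{remark}\label{misprint}
The arXiv version of CFS prints $\Gamma_y(s,xe^{-\varepsilon s})$ where
\eqref{base} has $\Gamma_y(s,xe^{\varepsilon t})$. The two agree if
$\varepsilon=0$. If $\varepsilon>0$ the former is a misprint, since $\Gamma$
already accounts for deterioration. To see this, take $P\equiv1$, $c(x)=x^2$,
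$y=0$, $0<2\varepsilon<r+\lambda$, and $\alpha$ so large that $h-c'$ has a zero
$x_0>0$. Then $g(t,z)=e^{-\beta t}(h-c')(e^{-\varepsilon t}z)$. Pointwise
maximization in \eqref{layer} shows that the unique optimal policy is
$x_0e^{\varepsilon t}$ for $t>0$, in agreement with \eqref{base}, which gives
$\ell^*\equiv x_0$. The printed formula gives $x_0e^{2\varepsilon t}$ instead, and
hence the policy $x_0e^{3\varepsilon t}$, which is admissible but not optimal.
\end{remark}

\section{Characterization by First Order Conditions}\label{characterization}

Fix $y\ge0$ and $\nu\in\mathcal S$. As in CFS, the super-gradient
$\nabla=\nabla\J(y,\nu)$ is the optional process, possibly taking the value
$-\infty$, determined by
\[
\nabla_\tau=\E\bigg[\int_\tau^\infty\Gamma_y(t,y+\nu_t)\,dt\,\Big|\,\F_\tau\bigg]
-k_\tau,\qquad\tau\in\T .
\]
The following is their Theorem 5.1.

\begin{theorem}\label{foc}
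Let Assumption \ref{ass} hold. The policy $\nu\in\mathcal S$ is optimal if and
only if
\begin{equation}\label{FOC}
\nabla_\tau\le0\ \text{ a.s.\ for all }\tau\in\T,\qquad\text{and}\qquad
\int_{[0,\infty)}\nabla_t\,d\nu_t=0\ \text{ a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Put $\phi_t:=g(t,y+\nu_t)$. By \eqref{potential},
$\nabla_\tau=\E[\int_\tau^\infty\phi_t\,dt\,|\,\F_\tau]$, so Lemma
\ref{layers}(i) gives
\[
\Lambda(\xi):=\E\bigg[\int_0^\infty\phi_t\xi_t\,dt\bigg]
=\int_y^\infty\E[\nabla_{T_z(\xi)}]\,dz
=\E\bigg[\int_{[0,\infty)}\nabla_t\,d\xi_t\bigg],\qquad\xi\in\mathcal S .
\]

If \eqref{FOC} holds, then $\Lambda(\xi)\le0=\Lambda(\nu)$ for all
$\xi\in\mathcal S$; in particular $\phi\nu$ is integrable. Since $g(t,\cdot)$ is
nonincreasing, \eqref{layer} yields
$\J(y,\xi)\le\J(y,\nu)+\Lambda(\xi)-\Lambda(\nu)\le\J(y,\nu)$.

Conversely, let $\nu$ be optimal and $M:=y\vee K$. Then
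$y+\nu_t\le Me^{\varepsilon t}$ a.e., for otherwise the policy
$\nu_t\wedge(Me^{\varepsilon t}-y)$ would be strictly better by \eqref{negative}
and \eqref{layer}. Thanks to \eqref{dominated}, with $M+1$ in place of $M$, we may
therefore differentiate \eqref{layer} at $s=0+$ along the admissible policies
$\nu+s\ind_{(\tau,\infty)}$ and $(1-s)\nu$, $0\le s\le1$. Both derivatives are
nonpositive, that is,
\[
\E[\nabla_\tau]\le0\quad\text{for all }\tau\in\T,\qquad\Lambda(\nu)\ge0 .
\]
Applying the first inequality to the stopping time equal to $\tau$ on
$\{\nabla_\tau>0\}$ and to $\infty$ elsewhere, we get $\nabla_\tau\le0$ a.s. By
Fubini's theorem, $\int\nabla_t\,d\nu_t=\int_y^\infty\nabla_{T_z(\nu)}\,dz$ is then
a.s.\ nonpositive. Its mean is $\Lambda(\nu)\ge0$, so it vanishes a.s.
\end{proof}

\section{Explicit Results: No Deterioration}\label{explicit}

Proposition 6.1 of CFS computes the optimal policy when $\varepsilon=0$, the
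holding cost is linear and the demand is exponential. Only the first of these
restrictions is needed. If $\varepsilon=0$, maximizing $m_z$ is a perpetual call
problem (cf.\ Mordecki, 2002), which we solve by the level crossing argument of
Bank and F\"ollmer (2003). Ferrari and Salminen (2016) obtain a closely related
equation for the boundary in an investment problem with constant unit cost. Set
\[
\overline P_{s,t}:=\sup_{s\le u\le t}P_u,\qquad
\kappa:=\E\bigg[\int_0^\infty\beta e^{-\beta t}
\frac{P_t}{\overline P_{0,t}}\,dt\bigg]\in(0,1].
\]

\begin{proposition}
Let Assumption \ref{ass} hold and let $\varepsilon=0$. In Theorem \ref{main} one
may take $\ell^*_t=B(P_t)$, where
\[
B(p):=\sup\{z>0:\ \kappa\,p\,h(z)\ge c'(z)\},\qquad p>0 .
\]
\end{proposition}

\begin{proof}
Fix $z>0$ and let $\psi(p):=h(z)-c'(z)/(\kappa p)$. This expression is
continuous, nondecreasing in $p$ and nonincreasing in $z$. Hence $B$ is
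nondecreasing with values in $[0,K]$, $\psi(p)\ge0$ is equivalent to
$B(p)\ge z$, and $\psi(p)>0$ implies $B(p)>z$. By the strong Markov property,
$\E[\int_\tau^\infty k_t/(\kappa\overline P_{\tau,t})\,dt\,|\,\F_\tau]
=\int_\tau^\infty e^{-\beta t}dt$, and therefore
\begin{equation}\label{supform}
\E\bigg[\int_\tau^\infty g(t,z)\,dt\,\Big|\,\F_\tau\bigg]
=\E\bigg[\int_\tau^\infty k_t\,\psi(\overline P_{\tau,t})\,dt\,\Big|\,\F_\tau\bigg],
\qquad\tau\in\T .
\end{equation}
For $s\ge0$, $\tau\ge s$ and $t>s$ we have
\begin{equation}\label{crossing}
\ind_{\{t>\tau\}}\,\psi(\overline P_{\tau,t})\le\psi(\overline P_{s,t})^+ .
\end{equation}
Let $T:=\inf\{u\ge s:B(P_u)>z\}$, a stopping time since it is the entry time of
$P$ into a half-line. Then $\psi(P_u)\le0$ for $s\le u<T$ and
$\psi(\overline P_{T,t})\ge0$ for $t>T$, so \eqref{crossing} is an equality for
$\tau=T$ and $t\neq T$.

For $s=0$ it follows that $T$ maximizes $m_z$. If $z>y$, this $T$ is the time
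$T_z(\nu^*)$ of the bounded policy \eqref{policy} built from $B(P)$, which is
thus admissible, and optimal by \eqref{layer}. For general $s$, subtracting the
maximal value from \eqref{supform} at $\tau=s$ gives
\[
\essinf_{\tau\ge s}\E\bigg[\int_s^\tau g(t,z)\,dt\,\Big|\,\F_s\bigg]
=-\E\bigg[\int_s^\infty k_t\,\psi(\overline P_{s,t})^-\,dt\,\Big|\,\F_s\bigg].
\]
By right-continuity of $P$ this vanishes exactly on
$\{\psi(P_s)\ge0\}=\{B(P_s)\ge z\}$, which proves \eqref{base}.
\end{proof}

In particular, let $c(x)=c_0x$, $F_D(x)=1-e^{-\gamma x}$ and
$A:=\alpha+\alpha_p-\alpha_s>0$. Then
\[
B(p)=\Big[-\frac1\gamma\ln\Big(a+\frac bp\Big)\Big]^+,\qquad
a=\frac{\beta-\delta-\lambda\alpha_s}{\lambda A},\qquad
b=\frac{c_0}{\lambda\kappa A}.
\]
Since $y\ge0$, the positive part has no effect in \eqref{policy}, and we recover
the explicit policy of CFS.

\section{Conclusions}

Under the assumptions of CFS, the existence of an optimal procurement policy and
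its base inventory form follow from the identity \eqref{layer}, a Hahn
decomposition argument and a countable infimum. The first order conditions
follow from \eqref{layer} by differentiation. What makes the problem elementary
is \eqref{potential}, which turns the purchase cost into a running cost and so
makes the return on each unit continuous in the purchase time. We make no claim
to recover the general theory of optimal stopping, or the theorem of Bank and
El Karoui, for rewards which are merely semicontinuous.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}\small
\item Baldursson, F. M., \& Karatzas, I. (1997). Irreversible investment and
industry equilibrium. \emph{Finance and Stochastics}, 1, 69--89.
\item Bank, P., \& El Karoui, N. (2004). A stochastic representation theorem with
applications to optimization and obstacle problems. \emph{Annals of
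Probability}, 32, 1030--1067.
\item Bank, P., \& F\"ollmer, H. (2003). American options, multi-armed bandits,
and optimal consumption plans: a unifying view. In \emph{Paris--Princeton
Lectures on Mathematical Finance 2002}, Lecture Notes in Mathematics 1814,
1--42. Springer.
\item Bank, P., \& Riedel, F. (2001). Optimal consumption choice with
intertemporal substitution. \emph{Annals of Applied Probability}, 11, 750--788.
\item Brunk, H. D., \& Johansen, S. (1970). A generalized Radon--Nikodym
derivative. \emph{Pacific Journal of Mathematics}, 34, 585--617.
\item Chiarolla, M. B., Ferrari, G., \& Stabile, G. (2015). Optimal dynamic
procurement policies for a storable commodity with L\'evy prices and convex
holding costs. \emph{European Journal of Operational Research}, 247, 847--858.
First posted on arXiv in September 2014; we use the numbering of the arXiv text.
\item Doss, R. (1980). The Hahn decomposition theorem. \emph{Proceedings of the
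American Mathematical Society}, 80, 377.
\item El Karoui, N., \& Karatzas, I. (1991). A new approach to the Skorohod
problem, and its applications. \emph{Stochastics and Stochastics Reports}, 34,
57--82.
\item Ferrari, G., \& Salminen, P. (2016). Irreversible investment under L\'evy
uncertainty: an equation for the optimal boundary. \emph{Advances in Applied
Probability}, 48, 298--314. arXiv:1411.2395.
\item Guo, X., \& Tomecek, P. (2008). Connections between singular control and
optimal switching. \emph{SIAM Journal on Control and Optimization}, 47, 421--443.
\item Johansen, S. (1967). The descriptive approach to the derivative of a set
function with respect to a $\sigma$-lattice. \emph{Pacific Journal of
Mathematics}, 21, 49--58.
\item Kobylanski, M., \& Quenez, M.-C. (2012). Optimal stopping time problem in a
general framework. \emph{Electronic Journal of Probability}, 17. arXiv:1009.3862.
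\item Mordecki, E. (2002). Optimal stopping and perpetual options for L\'evy
processes. \emph{Finance and Stochastics}, 6, 473--493.
\item Pennanen, T., \& Perkki\"o, A.-P. (2018). Optimal stopping without Snell
envelopes. arXiv:1812.04112.
\item Riedel, F., \& Su, X. (2011). On irreversible investment. \emph{Finance and
Stochastics}, 15, 607--633.
\item Sexton, J. (2014). On the role of Gittins index in singular stochastic
control: semi-explicit solutions via the Wiener--Hopf factorisation.
arXiv:1401.4109.
\item Steg, J.-H. (2012). Irreversible investment in oligopoly. \emph{Finance and
Stochastics}, 16, 207--224.
\end{list}

\end{document}
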